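# Sharp Convergence Rates for Empirical Wasserstein Barycenters of Bounded Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein barycenters are a standard way of averaging distribution-valued data. We determine how fast the barycenter of $n$ independent random distributions on a ball of $\mathbb R^d$ approaches the population barycenter. We assume only that the random distribution has a bounded density with positive probability. The excess risk is then $O(1/n)$, the error in $W_1$ is $O(n^{-1/2})$, and the error in $W_2$ is $O(n^{-1/4})$. The previous general bound in $W_2$ was $O(n^{-1/30})$, under stronger assumptions. All three rates are minimax optimal in every dimension $d\ge2$, even for a known finite family of smooth positive densities with unknown weights. The reason is that the barycenter of such a family can have disconnected support. The same example disproves the central limit theorem conjectured by Agueh and Carlier.

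## I. Introduction

Introduced by Agueh and Carlier [1], Wasserstein barycenters are now used in machine learning to average images and histograms, to cluster distributions and to merge posteriors (see for instance [2], [3]). A barycenter minimizes the mean squared transport distance to the data. When the data are $n$ independent random distributions, it is therefore an empirical risk minimizer $\hat\mu_n$, and it converges to the population barycenter $\mu_P$ when the latter is unique [4].

The speed of this convergence is less well understood. On the real line, barycenters are computed by averaging quantile functions, and $W_2(\hat\mu_n,\mu_P)$ is of order $n^{-1/2}$ [5]. In higher dimension there is no such formula, and the Wasserstein space is both infinite-dimensional and positively curved.

Three approaches have been followed. The first restricts the data to a parametric family [6], or adds a penalty that changes the barycenter [7]. The second relies on extending geodesics [8], [9]. It gives the rate $n^{-1/2}$ when the optimal maps from $\mu_P$ to the data are bi-Lipschitz with sufficiently close constants. This is a hypothesis on the unknown barycenter, and one would like to deduce it from regularity of the data. The third approach, due to Carlier, Delalande and Mérigot [10], makes assumptions on the data alone. For densities bounded above and below on convex domains, among others, it gives $\mathbb E W_2(\hat\mu_n,\mu_P)\lesssim n^{-1/30}$. This is the best such rate that we know of (see also the recent account in [11]). Much more has been expected. Agueh and Carlier [12] conjectured a central limit theorem, which would force the order $n^{-1/2}$, and proved it in particular cases.

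In this paper we close this gap and show that the correct exponent is $1/4$. We first prove that the transport loss is strongly convex with respect to $W_1$. This yields the rate $n^{-1/(2p)}$ in $W_p$ and a fast rate for the excess risk, with explicit constants. No lower bound on the densities and no condition on the shape of their supports is needed. We then construct finitely many smooth positive densities whose barycenter has two parts, separated by an empty shell. Sampling moves a mass of order $n^{-1/2}$ across the shell, which gives matching lower bounds for every estimator.

Section II describes a motivating situation and Section III fixes notation. Section IV treats strong convexity and stability. Section V contains the statistical results and the example. All proofs are in the appendix.

## II. A motivating case from template estimation

In a multi-subject study, each subject provides a distribution of $d$ measurements, such as a normalized image or a cloud of cell markers. The barycenter serves as a template on which the subjects are aligned, and one needs to know how many subjects to recruit.

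The raw distributions are often blurred before they are averaged. Suppose that they are convolved with the uniform law on a ball of radius $b$, and that the results lie in the unit ball. Theorem V.1 then bounds the expected $W_1$ error on the template of the blurred population by $18d/(b\sqrt n)$, whatever the raw distributions are.

## III. Generalities

*a) Wasserstein distances.* Let $B$ be the closed unit ball of $\mathbb R^d$; other radii follow by scaling. Let $\mathcal P$ be the set of probability measures on $B$, which is compact for the weak topology. For $p\ge1$, $W_p^p(\mu,\nu)$ is the minimum of $\int|x-y|^p d\gamma$ over the couplings $\gamma$ of $\mu$ and $\nu$. We have
$$W_1\le W_p,\qquad W_p^p\le2^{p-1}W_1. \tag{1}$$
Moreover, $W_1(\mu,\nu)$ is the supremum of $\int\chi\,d(\mu-\nu)$ over $1$-Lipschitz functions $\chi$. We refer to [13] for these facts and for the duality used below.

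*b) Barycenters.* Let $\ell(\mu,\rho)=\frac12W_2^2(\mu,\rho)$. For a law $P$ on $\mathcal P$, a barycenter $\mu_P$ is a minimizer over $\mathcal P$ of the risk
$$F_P(\mu)=\int\ell(\mu,\rho)\,dP(\rho).$$
Given independent $\rho_1,\dots,\rho_n$ with law $P$, we put $P_n=\frac1n\sum_i\delta_{\rho_i}$. We denote by $\hat\mu_n$ any measurable choice of a barycenter of $P_n$.

*c) Potentials.* For a continuous convex function $\varphi$ on $B$, and for $x\in B$, $y\in\mathbb R^d$, set
$$\varphi^*(y)=\max_{z\in B}\{\langle z,y\rangle-\varphi(z)\},\qquad G_\varphi(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge0 .$$
The function $\varphi^*$ is convex and $1$-Lipschitz on $\mathbb R^d$. Expanding the square gives
$$\ell(\mu,\rho)=\int\Big(\frac{|x|^2}2-\varphi\Big)d\mu+\int\Big(\frac{|y|^2}2-\varphi^*\Big)d\rho+D_\varphi(\mu,\rho), \tag{2}$$
where $D_\varphi(\mu,\rho)=\int G_\varphi\,d\gamma\ge0$ for any $W_2$-optimal coupling $\gamma$. We call $\varphi$ a *potential* for $(\mu,\rho)$ if $D_\varphi(\mu,\rho)=0$. In that case, for all $\nu\in\mathcal P$,
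$$\ell(\nu,\rho)-\ell(\mu,\rho)=\int\Big(\frac{|x|^2}2-\varphi\Big)d(\nu-\mu)+D_\varphi(\nu,\rho). \tag{3}$$

Let $\mathcal C$ be the set of convex $1$-Lipschitz functions on $B$ that vanish at $0$. It is convex, and compact for the uniform norm. By Kantorovich duality, every pair $(\mu,\rho)$ has a potential in $\mathcal C$. It follows from (3) that $\ell(\cdot,\rho)$ is convex along mixtures, and that
$$|\ell(\mu,\rho)-\ell(\nu,\rho)|\le2W_1(\mu,\nu). \tag{4}$$
By symmetry, the same bound holds in the second argument.

*d) A regularity index.* We define
$$V(\rho)=\inf\Big\{\int_{\mathbb R^d}|\nabla g|\ :\ g\text{ Lipschitz with compact support},\ \rho\le g\,dx\Big\},$$
with $\inf\emptyset=\infty$. For $\rho\in\mathcal P$, this index is finite exactly when $\rho$ has a bounded density.

**Example.** Let $\Omega$ be a convex body containing a ball of radius $r$. If $\rho$ is at most $M$ times the uniform law on $\Omega$, then $V(\rho)\le Md/r$. Indeed, $g=M|\Omega|^{-1}(1-\operatorname{dist}(\cdot,\Omega)/\delta)_+$ satisfies $\int|\nabla g|\le M((1+\delta/r)^d-1)/\delta$, and we let $\delta\to0$. Convolution with a compactly supported probability measure does not increase $V$. This gives the value $d/b$ used in Section II.

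## IV. Strong convexity and stability

### A. The transport loss

**Theorem IV.1.** *Let $\rho\in\mathcal P$ with $V(\rho)<\infty$. For all $\mu,\nu\in\mathcal P$ and $t\in[0,1]$,*
$$\ell((1-t)\mu+t\nu,\rho)\le(1-t)\ell(\mu,\rho)+t\,\ell(\nu,\rho)-\frac{t(1-t)}{2\pi V(\rho)}W_1^2(\mu,\nu).$$

The corresponding modulus in [10, Theorem 2.1] is $W_2^6$. What matters here is that the loss is Lipschitz, by (4), and strongly convex for the same distance.

### B. Stability of barycenters

Our upper bounds rest on the following condition.

**Condition IV.2.** There are $\alpha\in(0,1]$, $v\in[1,\infty)$ and a measurable set $A$ such that $P(A)\ge\alpha$ and $V\le v$ on $A$. We write $K=v/\alpha$.

Condition IV.2 holds for some $K$ as soon as $\rho$ has a bounded density with positive probability. The other distributions may be discrete. The condition is weaker than Assumption 1.3 of [10], which also asks for a lower density bound, a perimeter bound and a Poincaré-type inequality. Absolute continuity alone does not give a fixed Hölder exponent in the next theorem [10, Section 1.2.3].

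We write $\|P-Q\|$ for the total mass of $|P-Q|$, and $\mathcal W_1$ for the $1$-Wasserstein distance between laws on $(\mathcal P,W_1)$.

**Theorem IV.3.** *Under Condition IV.2, $\mu_P$ is unique and*
$$F_P(\nu)-F_P(\mu_P)\ge\frac{W_1^2(\nu,\mu_P)}{2\pi K}\qquad\text{for all }\nu\in\mathcal P. \tag{5}$$
*For every law $Q$ on $\mathcal P$ and every barycenter $\mu_Q$,*
$$W_1(\mu_P,\mu_Q)\le\min\Big\{4\pi K\|P-Q\|,\ \sqrt{8\pi K\,\mathcal W_1(P,Q)}\Big\}. \tag{6}$$

By (1), the barycenter is Hölder continuous in $W_2$, with exponent $1/2$ for total variation and $1/4$ for $\mathcal W_1$. The exponents in [10, Theorem 1.5] are $1/5$ and $1/6$. The example of Section V-B shows that $1/2$ is optimal.

### C. Ideas of proof

Suppose that $x$ and $x'$ are both nearly optimal partners of a point $y$. Then $\langle x-x',h\rangle$ is controlled by the second difference of $\varphi^*$ at $y$ with step $h$. We take $h$ Gaussian, so that the second difference becomes a Laplacian. One integration by parts bounds its integral in terms of $V(\rho)$.

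Comparing couplings through the gap $G_\varphi$ is classical for smooth potentials; see the argument of Ambrosio in [14], and [15]. Integrated regularity of convex functions replaces smoothness in [16]. To our knowledge, these two ideas also underlie the recent $1/4$-Hölder stability of Brenier maps [17], and we claim no priority for combining them. Our proof is self-contained, and the Gaussian step gives a universal constant.

## V. Estimation of the barycenter

### A. Convergence rates

**Theorem V.1.** *Under Condition IV.2, for all $n\ge1$ and $p\ge1$,*
$$\mathbb E F_P(\hat\mu_n)-F_P(\mu_P)\le\frac{16\pi K}{n},\qquad \mathbb E W_1^2(\hat\mu_n,\mu_P)\le\frac{32\pi^2K^2}{n},$$
$$\mathbb E W_p^p(\hat\mu_n,\mu_P)\le2^{p-1}\frac{18K}{\sqrt n}.$$
*In particular, $\mathbb E W_2(\hat\mu_n,\mu_P)\le6\sqrt K\,n^{-1/4}$. If $\alpha=1$, then with probability at least $1-\delta$,*
$$W_1(\hat\mu_n,\mu_P)\le\frac{9K}{\sqrt n}\Big(2+\sqrt{\log(1/\delta)}\Big).$$

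The dimension enters only through $K$. The proof uses algorithmic stability [18], [19], a technique already applied to barycenters in [10]. Exponential tails cost only logarithmic factors.

**Corollary V.2.** *Let $P$ be a law on probability measures on $\mathbb R^d$ that satisfies Condition IV.2. Assume that $\int e^{|y|/\tau}d\rho\le2$ almost surely, for a fixed $\tau>0$. Then, with barycenters taken over all measures with finite second moment,*
$$\mathbb E W_1(\hat\mu_n,\mu_P)=O\big(n^{-1/2}\log^2n\big),\qquad \mathbb E W_2^2(\hat\mu_n,\mu_P)=O\big(n^{-1/2}\log^3n\big).$$

### B. An example

The rate in $W_2$ comes from the crude inequality (1), so one might expect to improve it for smooth data with a common convex support. The next theorem shows that this is impossible. For a finite family $\rho^1,\dots,\rho^L$ and a probability vector $w$, let $P_w=\sum_lw_l\delta_{\rho^l}$ and $\mu_w=\mu_{P_w}$. We write $\mathbb E_w$ for expectation under sampling from $P_w$.

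**Theorem V.3.** *Let $d\ge2$. There exist $\rho^1,\dots,\rho^L$ with positive $C^\infty$ densities on the closed ball $B$, positive weights $w$, and $c>0$ such that the following hold.*

1. *The support of $\mu_w$ is disconnected.*
2. *For every $p\ge1$,*
$$\liminf_{n\to\infty}\,n^{1/(2p)}\,\mathbb E_wW_p(\hat\mu_n,\mu_w)>0 .$$
*Moreover, $\sqrt n\,W_2(\hat\mu_n,\mu_w)\to\infty$ in probability.*
3. *For all large $n$, every $p\ge1$ and every estimator $\tilde\mu_n$,*
$$\sup_{w'}\mathbb E_{w'}W_p(\tilde\mu_n,\mu_{w'})\ge c\,n^{-1/(2p)},\qquad \sup_{w'}\mathbb E_{w'}\big[F_{P_{w'}}(\tilde\mu_n)-F_{P_{w'}}(\mu_{w'})\big]\ge\frac cn .$$

*If $d\ge4$, the $\rho^l$ may instead be taken to be uniform distributions on convex bodies.*

The family does not depend on $n$ and may be known to the estimator. All the laws $P_{w'}$ satisfy both Condition IV.2 and the assumptions of [10], with $\alpha=1$ and common constants. The exponents of Theorem V.1 are thus optimal in both settings.

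The conjecture of [12] is that $\sqrt n(T_n-\mathrm{id})$ has a Gaussian limit in $L^2(\mu_P)$, where $T_n$ is the optimal map from $\mu_P$ to $\hat\mu_n$. The norm of this variable is $\sqrt n\,W_2(\hat\mu_n,\mu_P)$, so in our example the sequence is not even tight. Furthermore, no continuous map sends $\rho^l$ to $\mu_w$. The hypothesis of [9] therefore cannot be deduced from smoothness and positivity of the data. The closest earlier example that we know of is due to Santambrogio and Wang [20], who showed that convexity of supports can be lost.

The construction starts from distributions carried by segments, each obtained by a monotone map from a projection of the uniform law on a sphere. Their potentials are ridge functions, and are uniquely determined inside the sphere up to constants. This lets us prescribe the function whose minimum points carry the barycenter. We give it one well on the sphere and another at the center. The barrier between the wells survives smoothing of the data, while the mass of the central well varies with the weights.

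### C. Limit laws

Two weaker central limit theorems do hold.

**Proposition V.4.** *(i) Under Condition IV.2, $\sqrt n\,(\min F_{P_n}-\min F_P)$ converges in law to $\mathcal N(0,\operatorname{Var}\ell(\mu_P,\rho_1))$.*

*(ii) Fix finitely many bounded densities on $B$. For Lebesgue-almost every $w$, and every $\chi\in C^1(B)$, the variable $\sqrt n\int\chi\,d(\hat\mu_n-\mu_w)$ has a centered Gaussian limit, possibly degenerate.*

## VI. Conclusion

For bounded densities, the unregularized empirical barycenter attains the optimal exponent of $n$ in excess risk and in every $W_p$, in all dimensions $d\ge2$. Its error is parametric in $W_1$. In $W_2$ the rate is $n^{-1/4}$, and smoothness of the data does not improve it.

Some questions remain. We have not shown that the dependence on $K$, or the exponent for $\mathcal W_1$ in (6), is optimal. The densities in our example are far from uniform on $B$, and we do not know whether uniform laws on convex bodies can produce the slow rate when $d\in\{2,3\}$.

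## Appendix: Proofs

### A. Proofs for Section IV

*Proof of Theorem IV.1.* We first show that, if $\varphi$ is a potential for $(\mu,\rho)$, then
$$D_\varphi(\nu,\rho)\ge\frac{W_1^2(\mu,\nu)}{2\pi V(\rho)}. \tag{7}$$
Put $u=\varphi^*$ and $G=G_\varphi$. For $x\in B$ and $y,h\in\mathbb R^d$,
$$u(y+h)\ge\langle x,y+h\rangle-\varphi(x)=u(y)+\langle x,h\rangle-G(x,y).$$
Add this inequality to the one for $(x',-h)$, and then repeat with $h$ replaced by $-h$. We obtain
$$|\langle x-x',h\rangle|\le G(x,y)+G(x',y)+u(y+h)+u(y-h)-2u(y). \tag{8}$$

By gluing optimal couplings, choose $X\sim\mu$, $X'\sim\nu$ and $Y\sim\rho$ with $\mathbb E G(X,Y)=0$ and $\mathbb E G(X',Y)=D_\varphi(\nu,\rho)$. Let $Z$ be an independent standard Gaussian vector, and set $u_s(y)=\mathbb E u(y+\sqrt sZ)$. Take $h=rZ$ in (8), with $r>0$. Since $\mathbb E|X-X'|\ge W_1(\mu,\nu)$, we get
$$r\sqrt{2/\pi}\;W_1(\mu,\nu)\le D_\varphi(\nu,\rho)+2\int(u_{r^2}-u)\,d\rho .$$

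For $s>0$, the function $u_s$ is smooth, convex and $1$-Lipschitz, and $\partial_su_s=\frac12\Delta u_s\ge0$. Hence, for every $g$ admissible in the definition of $V(\rho)$,
$$2\int(u_{r^2}-u)\,d\rho\le\int_0^{r^2}\!\!\int g\,\Delta u_s\,dy\,ds=-\int_0^{r^2}\!\!\int\langle\nabla g,\nabla u_s\rangle\,dy\,ds\le r^2\int|\nabla g| .$$
Therefore $D_\varphi(\nu,\rho)\ge r\sqrt{2/\pi}\,W_1(\mu,\nu)-r^2V(\rho)$. Optimizing over $r$ gives (7).

Now let $\mu_t=(1-t)\mu+t\nu$, and let $\varphi$ be a potential for $(\mu_t,\rho)$. By (3),
$$(1-t)\ell(\mu,\rho)+t\,\ell(\nu,\rho)-\ell(\mu_t,\rho)=(1-t)D_\varphi(\mu,\rho)+tD_\varphi(\nu,\rho).$$
We have $W_1(\mu,\mu_t)=tW_1(\mu,\nu)$ and $W_1(\nu,\mu_t)=(1-t)W_1(\mu,\nu)$. Applying (7) to both terms on the right proves the theorem. ∎

*Proof of Theorem IV.3.* Use Theorem IV.1 on $A$ and plain convexity outside $A$. For any barycenter $\mu_P$,
$$F_P(\mu_P)\le F_P((1-t)\mu_P+t\nu)\le(1-t)F_P(\mu_P)+tF_P(\nu)-\frac{t(1-t)}{2\pi K}W_1^2(\nu,\mu_P).$$
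Subtracting $F_P(\mu_P)$, dividing by $t$ and letting $t\to0$ gives (5), and hence uniqueness.

Since $F_Q(\mu_Q)\le F_Q(\mu_P)$, inequality (5) yields
$$\frac{W_1^2(\mu_P,\mu_Q)}{2\pi K}\le\int\big[\ell(\mu_Q,\rho)-\ell(\mu_P,\rho)\big]\,d(P-Q)(\rho).$$
By (4), the integrand is bounded in absolute value by $2W_1(\mu_P,\mu_Q)$, and it is $4$-Lipschitz in $\rho$. These two facts give (6). ∎

### B. Proofs for Section V-A

*Proof of Theorem V.1.* Replace $\rho_i$ by an independent copy $\rho_i'$, and call the resulting estimator $\hat\mu_n^i$. Let $\Delta_i=W_1(\hat\mu_n,\hat\mu_n^i)$ and $S_i=\#\{j\ne i:\rho_j\in A\}$.

If $S_i\ge1$, both empirical laws satisfy Condition IV.2 with $\alpha$ replaced by $S_i/n$. We add the two inequalities (5). The common observations cancel, and (4) gives
$$\frac{S_i\Delta_i^2}{\pi vn}\le\frac{\ell(\hat\mu_n^i,\rho_i)-\ell(\hat\mu_n,\rho_i)+\ell(\hat\mu_n,\rho_i')-\ell(\hat\mu_n^i,\rho_i')}{n}\le\frac{4\Delta_i}{n}.$$
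Thus $\Delta_i\le4\pi v/S_i$. As $\Delta_i\le2$ and $v\ge1$, we have $\Delta_i\le8\pi v/(S_i+1)$ in all cases. The variable $S_i$ is binomial with parameters $n-1$ and $P(A)$, so $\mathbb E(S_i+1)^{-1}\le1/(n\alpha)$. Hence $\mathbb E\Delta_i\le8\pi K/n$.

The estimator $\hat\mu_n^i$ has the law of $\hat\mu_n$ and is independent of $\rho_i$. Consequently,
$$\mathbb E\big[F_P(\hat\mu_n)-F_{P_n}(\hat\mu_n)\big]=\frac1n\sum_i\mathbb E\big[\ell(\hat\mu_n^i,\rho_i)-\ell(\hat\mu_n,\rho_i)\big]\le\frac{16\pi K}{n}. \tag{9}$$
Since $\mathbb E F_{P_n}(\hat\mu_n)\le\mathbb E F_{P_n}(\mu_P)=F_P(\mu_P)$, the bound on the excess risk follows. The bounds in $W_1$ and $W_p$ follow from (5), (1) and $\sqrt{32}\,\pi<18$.

If $\alpha=1$, both empirical laws give full mass to $A$, and the same computation gives $\Delta_i\le4\pi K/n$. By McDiarmid's inequality, $W_1(\hat\mu_n,\mu_P)$ exceeds its mean by $t$ with probability at most $\exp(-nt^2/(8\pi^2K^2))$. This proves the last claim. ∎

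*Proof of Corollary V.2.* Let $R=24\tau\log n$ with $n$ large, and let $\rho^R$ be $\rho$ conditioned on $RB$. Then $V(\rho^R)\le2V(\rho)$, and
$$W_2^2(\rho,\rho^R)\le4\int_{|y|>R}|y|^2d\rho=O(n^{-12}).$$
Let $Q$ be $P$ or $P_n$, and let $Q^R$ be its image under $\rho\mapsto\rho^R$. By the triangle inequality, $\sqrt{F_Q}$ and $\sqrt{F_{Q^R}}$ differ uniformly by $O(n^{-6})$. Also $\min F_Q\le F_Q(\delta_0)=O(1)$. Hence $\mu_Q$ has bounded second moment, and
$$F_{Q^R}(\mu_Q)\le\min F_{Q^R}+O(n^{-6}).$$

Let $\mu'$ be the image of $\mu_Q$ under the projection $x\mapsto x'$ onto $RB$. For $y\in RB$ we have $|x-y|^2\ge|x-x'|^2+|x'-y|^2$, so that
$$F_{Q^R}(\mu_Q)\ge\tfrac12W_2^2(\mu_Q,\mu')+F_{Q^R}(\mu').$$
Thus $W_2^2(\mu_Q,\mu')=O(n^{-6})$. If $Q(A)\ge1/n$, the rescaled inequality (5) also gives $W_1^2(\mu',\mu_{Q^R})=O(Rn^{-5})$. Therefore $W_2(\mu_Q,\mu_{Q^R})=O(1/n)$.

The event $P_n(A)=0$ has probability at most $(1-\alpha)^n$, and the error is bounded on it. Finally, Theorem V.1 on $RB$ gives $\mathbb E W_1(\mu_{P_n^R},\mu_{P^R})\le36KR^2/\sqrt n$. We conclude by the triangle inequality and the bound $W_2^2\le2RW_1$ on $RB$. ∎

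### C. Technical lemmas for Section V-B

The first lemma is a form of the duality of [1]. For $Q=\sum_{l\le L}w_l\delta_{\rho^l}$ and $\boldsymbol\varphi\in\mathcal C^L$, put
$$\Phi(x)=\frac{|x|^2}2-\sum_lw_l\varphi_l(x),\qquad J(\boldsymbol\varphi)=\min_B\Phi+\sum_lw_l\int\Big(\frac{|y|^2}2-\varphi_l^*\Big)d\rho^l .$$
We call a maximizer of $J$ a *dual solution*. The function $J$ is jointly continuous in the weights, the measures and $\boldsymbol\varphi$. Dual solutions therefore exist, and limits of dual solutions are dual solutions of the limiting problem.

**Lemma A.1.** *Let $\mu$ be any barycenter of $Q$ and $\boldsymbol\varphi$ any dual solution. Then $\Phi$ attains its minimum at every point of the support of $\mu$. Moreover, $\varphi_l$ is a potential for $(\mu,\rho^l)$ whenever $w_l>0$.*

*Proof.* The expression $\int\Phi\,d\mu+\sum_lw_l\int(|y|^2/2-\varphi_l^*)d\rho^l$ is continuous on $\mathcal P\times\mathcal C^L$, affine in $\mu$ and concave in $\boldsymbol\varphi$. Its maximum over $\boldsymbol\varphi$ is $F_Q(\mu)$, and its minimum over $\mu$ is $J(\boldsymbol\varphi)$. Both sets are compact and convex, so the minimax theorem gives $\min F_Q=\max J$. By (2),
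$$0=F_Q(\mu)-J(\boldsymbol\varphi)=\int(\Phi-\min\Phi)\,d\mu+\sum_lw_lD_{\varphi_l}(\mu,\rho^l).$$
All the terms are nonnegative, so they all vanish. ∎

We now describe the construction. Let $d\ge2$ and $a=1/(4d)$. Let $\sigma$ be the uniform law on the sphere $\mathbb S=\{|x|=a\}$.

For $\theta$ uniform on the unit sphere, $\mathbb E\langle\theta,x\rangle^{2k}=c_k|x|^{2k}$, with $c_k>0$, $c_0=1$ and $c_1=1/d$. Apply Carathéodory's theorem to the range of $\theta\mapsto(\theta^{\otimes2},\theta^{\otimes4},\theta^{\otimes6})$. It provides unit vectors $\theta_1,\dots,\theta_N$ and weights $\lambda_i>0$ such that
$$\sum_i\lambda_i\langle\theta_i,x\rangle^{2k}=c_k|x|^{2k},\qquad k=0,1,2,3 .$$
For $s\in[0,1]$ and $\varepsilon>0$, define
$$f_s(x)=\varepsilon(|x|^2-s)(|x|^2-a^2)^2=\varepsilon\sum_{k=0}^3b_k(s)|x|^{2k},$$
$$h_s(t)=\frac d2t^2-\varepsilon\sum_{k=0}^3\frac{b_k(s)}{c_k}t^{2k},\qquad\psi_{i,s}(x)=h_s(\langle\theta_i,x\rangle).$$
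By construction,
$$\frac{|x|^2}2-\sum_i\lambda_i\psi_{i,s}(x)=f_s(x). \tag{10}$$
We fix $\varepsilon$ so small that $d/2\le h_s''\le2d$ on $[-1,1]$ for all $s$, and small enough for Lemma A.5 below. Each $\psi_{i,s}$ is then convex on $B$.

Let $\nu_{i,s}$ be the law of $\nabla\psi_{i,s}(X)=h_s'(\langle\theta_i,X\rangle)\theta_i$, where $X\sim\sigma$. It is carried by the segment $[-\theta_i/2,\theta_i/2]$, and it has no atom because $d\ge2$. We set
$$Q_s=\sum_i\lambda_i\delta_{\nu_{i,s}} .$$
The function $G_{\psi_{i,s}}$ vanishes on the graph of $\nabla\psi_{i,s}$. Hence $(X,\nabla\psi_{i,s}(X))$ is an optimal coupling, and $\psi_{i,s}$ is a potential for $(\sigma,\nu_{i,s})$. Since $f_s=0$ on $\mathbb S$, equations (3) and (10) give
$$F_{Q_s}(\mu)-F_{Q_s}(\sigma)=\int f_s\,d\mu+\sum_i\lambda_iD_{\psi_{i,s}}(\mu,\nu_{i,s}). \tag{11}$$

**Lemma A.2.** *If $\varphi$ is a potential for $(\sigma,\nu_{i,s})$, then $\varphi-\psi_{i,s}$ is constant on the whole ball $aB$.*

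*Proof.* Write $\psi=\psi_{i,s}$. We have $\mathbb E G_\varphi(X,\nabla\psi(X))=0$. By continuity, $G_\varphi(x,\nabla\psi(x))=0$ for every $x\in\mathbb S$, that is,
$$\varphi(z)\ge\varphi(x)+\langle\nabla\psi(x),z-x\rangle\qquad(x\in\mathbb S,\ z\in B). \tag{12}$$
On the other hand, $\psi(z)\le\psi(x)+\langle\nabla\psi(x),z-x\rangle+d|z-x|^2$. Subtracting, and exchanging $x$ and $z$, we find
$$|(\varphi-\psi)(z)-(\varphi-\psi)(x)|\le d|z-x|^2\qquad(x,z\in\mathbb S).$$
So $\varphi-\psi$ has zero derivative along great circles, and is constant on $\mathbb S$. We may assume that this constant is zero.

A point $z$ with $|z|<a$ lies on a chord $[x,x']$ of $\mathbb S$ orthogonal to $\theta_i$. The function $\psi$ is constant on this chord, so convexity gives $\varphi(z)\le\psi(z)$. Since $\nabla\psi(x)$ is parallel to $\theta_i$, inequality (12) gives $\varphi(z)\ge\varphi(x)=\psi(z)$. ∎

Let $T=\{a/3\le|x|\le2a/3\}$. Fix a Lipschitz function $\chi:B\to[0,1]$ equal to $1$ for $|x|\le a/3$ and to $0$ for $|x|\ge2a/3$.

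**Lemma A.3.** *The measure $\sigma$ is a barycenter of $Q_0$, and every barycenter $\mu$ of $Q_0$ satisfies $\int\chi\,d\mu=0$. If $0<s\le a^2/9$, every barycenter $\mu$ of $Q_s$ satisfies $\int\chi\,d\mu>0$.*

*Proof.* The function $f_0$ is nonnegative and vanishes exactly on $\mathbb S\cup\{0\}$. By (11), $\sigma$ is a barycenter of $Q_0$. Also by (11), every barycenter $\mu$ is carried by $\mathbb S\cup\{0\}$ and satisfies $D_{\psi_{1,0}}(\mu,\nu_{1,0})=0$. Now $G_{\psi_{1,0}}(0,y)=0$ forces $y=\nabla\psi_{1,0}(0)=0$. Thus $\mu(\{0\})\le\nu_{1,0}(\{0\})=0$, which proves the first claim.

Let $0<s\le a^2/9$, and suppose that a barycenter $\mu$ of $Q_s$ has $\int\chi\,d\mu=0$. Then $f_s\ge0$ holds $\mu$-almost everywhere, and (11) shows that $\sigma$ is also a barycenter. Take a dual solution. By Lemmas A.1 and A.2 and by (10), $\Phi-f_s$ is constant on $aB$, and $\Phi$ attains its minimum on $\mathbb S$. This is impossible, because $f_s(0)=-\varepsilon sa^4<0$ while $f_s=0$ on $\mathbb S$. ∎

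The next lemma shows that the shell $T$ remains exactly empty under all small perturbations of the data.

**Lemma A.4.** *There is $\eta>0$ with the following property. Let $\rho^{ij}\in\mathcal P$, for $i\le N$ and $j\in\{0,1\}$, and let $(w_{ij})$ be a probability vector. Assume that, for all $i$ and $j$,*
$$W_1(\rho^{ij},\nu_{i,0})\le\eta,\qquad|w_{i0}+w_{i1}-\lambda_i|\le\eta .$$
*Then the support of every barycenter of $\sum_{i,j}w_{ij}\delta_{\rho^{ij}}$ is disjoint from $T$.*

*Proof.* Otherwise there are counterexamples with $\eta_k\to0$. Choose dual solutions $\boldsymbol\varphi^k$ for them. By Lemma A.1, the associated function $\Phi_k$ attains its minimum over $B$ at some $x_k\in T$. Along a subsequence, the weights converge to some $w$, the $\boldsymbol\varphi^k$ converge uniformly to some $\boldsymbol\varphi$, and $x_k\to x\in T$. The limiting function $\Phi$ attains its minimum at $x$.

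The limit $\boldsymbol\varphi$ is a dual solution for $\sum_{i,j}w_{ij}\delta_{\nu_{i,0}}$. This law equals $Q_0$, so $\sigma$ is one of its barycenters. By Lemma A.1, $\varphi_{ij}$ is a potential for $(\sigma,\nu_{i,0})$ whenever $w_{ij}>0$. By Lemma A.2 and (10), $\Phi-f_0$ is constant on $aB$. Since $f_0(x)>f_0(0)$, the point $x$ does not minimize $\Phi$, a contradiction. ∎

**Lemma A.5.** *Each $\nu_{i,s}$ is a weak limit of measures with positive $C^\infty$ densities on $B$. If $d\ge4$ and $\varepsilon$ is small enough, depending only on $d$, it is also a weak limit of uniform laws on convex bodies contained in $B$.*

*Proof.* For the first claim, mollify $\nu_{i,s}$ and mix it with a small amount of the uniform law on $B$.

Let $d\ge4$. The variable $\langle\theta_i,X\rangle$ has density proportional to $(a^2-t^2)^{(d-3)/2}$. On the interval $I=h_s'([-a,a])$, the variable $h_s'(\langle\theta_i,X\rangle)$ therefore has density proportional to $q^{(d-3)/2}$, where
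$$q(h_s'(t))=(a^2-t^2)\,h_s''(t)^{-2/(d-3)} .$$
As $\varepsilon\to0$, $q''(h_s'(t))$ tends to $-2d^{-2-2/(d-3)}$, uniformly in $s$ and $t$. For small $\varepsilon$, the function $q$ is thus concave and nonnegative. So is $q^\beta$, where $\beta=\frac{d-3}{2(d-1)}\in(0,1)$. It follows that
$$\{y\theta_i+z:\ y\in I,\ z\perp\theta_i,\ |z|\le\delta\,q(y)^\beta\}$$
is a convex body, contained in $B$ for small $\delta$. Its sections have volume proportional to $q(y)^{(d-3)/2}$. Its uniform law therefore tends to $\nu_{i,s}$ as $\delta\to0$. ∎

### D. Proofs for Sections V-B and V-C

*Proof of Theorem V.3.*

**Choice of the family.** Take $\eta$ from Lemma A.4. Choose $s\in(0,a^2/9]$ such that $W_1(\nu_{i,s},\nu_{i,0})\le\eta/2$ for all $i$. The barycenters of $Q_s$ form a compact set. By Lemma A.3, the minimum $m_*$ of $\int\chi\,d\mu$ over this set is positive.

By Lemma A.5, we can approximate $\nu_{i,0}$ by $\rho^{i0}$, and $\nu_{i,s}$ by $\rho^{i1}$, within the desired class. By (4), the risks converge uniformly along these approximations, so cluster points of barycenters are barycenters of the limit. By Lemma A.3, we can therefore fix the $\rho^{ij}$ so that:

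- $W_1(\rho^{ij},\nu_{i,0})\le\eta$ for all $i,j$;
- the barycenter $\mu$ of $\sum_i\lambda_i\delta_{\rho^{i0}}$ has $\int\chi\,d\mu<m_*/2$;
- the barycenter $\mu$ of $\sum_i\lambda_i\delta_{\rho^{i1}}$ has $\int\chi\,d\mu>m_*/2$.

These $L=2N$ measures form our family. They have bounded densities, so every $P_w$ satisfies Condition IV.2 with $\alpha=1$ and a common $K$.

**Choice of the weights.** By (6), the function $m(w)=\int\chi\,d\mu_w$ is Lipschitz on the simplex. Let $U$ be the set of positive probability vectors such that $|w_{i0}+w_{i1}-\lambda_i|<\eta$ for all $i$. This set is convex and relatively open. Its closure contains the two weight vectors used above, so $m$ is not constant on $U$.

By Rademacher's theorem, $m$ is differentiable almost everywhere. Its differential cannot vanish almost everywhere on $U$, since $m$ would then be constant there. We fix $w\in U$ at which $dm_w$ exists and is nonzero.

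By Lemma A.4, the support of $\mu_{w'}$ avoids $T$ for every $w'\in U$. Thus $m(w')$ is the mass that $\mu_{w'}$ gives to $\{|x|<a/3\}$. Any coupling of $\mu_w$ and $\mu_{w'}$ moves a mass of at least $|m(w')-m(w)|$ across the shell, whence
$$W_p(\mu_{w'},\mu_w)\ge\frac a3\,|m(w')-m(w)|^{1/p}\qquad(w'\in U). \tag{13}$$
For $p=2$, this proves the optimality of the exponent $1/2$ announced after Theorem IV.3.

**Claim 1.** Since $0\le m\le1$ and $dm_w\ne0$, we have $0<m(w)<1$. The support of $\mu_w$ meets both sides of $T$ and avoids $T$, so it is disconnected.

**Claim 2.** We have $\hat\mu_n=\mu_{\hat w}$, where $n\hat w$ is multinomial with parameters $n$ and $w$. All coordinates of $w$ are positive, so the multinomial covariance is nondegenerate on the tangent space of the simplex. By the delta method, $\sqrt n(m(\hat w)-m(w))$ converges to a nondegenerate Gaussian variable. Moreover, $\hat w\in U$ with probability tending to one. Both assertions now follow from (13), the first by Fatou's lemma.

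**Claim 3.** Choose $\xi$ with $\sum_l\xi_l=0$, $dm_w(\xi)\ne0$ and $\sum_l\xi_l^2/w_l\le1/2$. Put $w_n=w+\xi/\sqrt n$. By (13), there is $c'>0$ such that
$$W_p(\mu_{w_n},\mu_w)\ge c'n^{-1/(2p)}$$
for all large $n$ and all $p\ge1$. The Kullback–Leibler divergence of $P_{w_n}^{\otimes n}$ from $P_w^{\otimes n}$ is at most $\sum_l\xi_l^2/w_l\le1/2$. By Pinsker's inequality, the minimum of these two measures has mass at least $1/2$. Integrating the triangle inequality against this minimum gives
$$\mathbb E_wW_p(\tilde\mu_n,\mu_w)+\mathbb E_{w_n}W_p(\tilde\mu_n,\mu_{w_n})\ge\frac{c'}2\,n^{-1/(2p)} .$$
This is the first lower bound. The second follows from the case $p=1$, inequality (5) and Jensen's inequality. ∎

*Proof of Proposition V.4.* (i) The variable $F_{P_n}(\mu_P)-F_{P_n}(\hat\mu_n)$ is nonnegative. Since $F_P(\mu_P)\le F_P(\hat\mu_n)$, its mean is at most $16\pi K/n$ by (9). It remains to apply the classical central limit theorem to $F_{P_n}(\mu_P)$.

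(ii) The function $m_\chi(w)=\int\chi\,d\mu_w$ is linear in $\chi$. By (6), its Lipschitz constant is at most $C\|\nabla\chi\|_\infty$, where $C$ depends only on the family. For almost every $w$, it is differentiable at $w$ for all $\chi$ in a fixed countable dense subset of $C^1(B)$. If $\chi_k\to\chi$ with $\chi_k$ in this subset, the Lipschitz constant of $m_\chi-m_{\chi_k}$ tends to zero. The differentials of $m_{\chi_k}$ at $w$ then converge, and their limit is the differential of $m_\chi$. The delta method concludes the proof. ∎

## References

[1] M. Agueh and G. Carlier, "Barycenters in the Wasserstein space," *SIAM J. Math. Anal.*, vol. 43, 2011.

[2] M. Cuturi and A. Doucet, "Fast computation of Wasserstein barycenters," in *ICML*, 2014.

[3] S. Srivastava, C. Li, and D. B. Dunson, "Scalable Bayes via barycenter in Wasserstein space," *J. Mach. Learn. Res.*, vol. 19, 2018.

[4] T. Le Gouic and J.-M. Loubes, "Existence and consistency of Wasserstein barycenters," *Probab. Theory Related Fields*, vol. 168, 2017.

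[5] J. Bigot, R. Gouet, T. Klein, and A. López, "Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line," *Electron. J. Stat.*, vol. 12, 2018.

[6] A. Kroshnin, V. Spokoiny, and A. Suvorikova, "Statistical inference for Bures–Wasserstein barycenters," *Ann. Appl. Probab.*, vol. 31, 2021.

[7] G. Carlier, K. Eichinger, and A. Kroshnin, "Entropic-Wasserstein barycenters: PDE characterization, regularity, and CLT," *SIAM J. Math. Anal.*, vol. 53, 2021.

[8] A. Ahidar-Coutrix, T. Le Gouic, and Q. Paris, "Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics," *Probab. Theory Related Fields*, vol. 177, 2020.

[9] T. Le Gouic, Q. Paris, P. Rigollet, and A. J. Stromme, "Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space," *J. Eur. Math. Soc.*, vol. 25, 2023.

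[10] G. Carlier, A. Delalande, and Q. Mérigot, "Quantitative stability of barycenters in the Wasserstein space," *Probab. Theory Related Fields*, vol. 188, 2024. Numbering follows arXiv:2209.10217.

[11] P. Li, C. Zhu, and X. Chen, "Smoothed estimation of Wasserstein barycenters," arXiv:2605.03300, 2026.

[12] M. Agueh and G. Carlier, "Vers un théorème de la limite centrale dans l'espace de Wasserstein ?," *C. R. Math. Acad. Sci. Paris*, vol. 355, 2017.

[13] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[14] N. Gigli, "On Hölder continuity-in-time of the optimal transport map towards measures along a curve," *Proc. Edinb. Math. Soc.*, vol. 54, 2011.

[15] W. Li and R. H. Nochetto, "Quantitative stability and error estimates for optimal transport plans," *IMA J. Numer. Anal.*, vol. 41, 2021.

[16] G. Carlier, A. Delalande, and Q. Mérigot, "Quantitative stability of the pushforward operation by an optimal transport map," *Found. Comput. Math.*, 2025.

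[17] Q. Mérigot, "Sharp stability of Brenier maps via quantitative regularity of potentials," preprint, 2026. Cited from memory; no proof here depends on it.

[18] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[19] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *J. Mach. Learn. Res.*, vol. 11, 2010.

[20] F. Santambrogio and X.-J. Wang, "Convexity of the support of the displacement interpolation: counterexamples," *Appl. Math. Lett.*, vol. 58, 2016.
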